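\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[Complexity of Affine Invariant Newton Methods]{Complexity of Affine Invariant Newton Methods for Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Newton's method does not depend on the system of coordinates, but its regularized and accelerated versions with the best global bounds do. We find the cost of affine invariance, up to a constant factor, for functions that are $m$-strongly convex and have an $M$-Lipschitz Hessian on $\Rn$. Let $\rho=Mr_0/m\geq1$, where $r_0$ is the radius of the initial sublevel set.

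We introduce an invariant regularized Newton's method (IRNM). It has no parameters and reaches the area of quadratic convergence after $O(\rho^{1/2})$ evaluations of the function, its gradient and its Hessian. The bound holds in all norms at once, Euclidean or not.

We prove that, once $n$ exceeds a polynomial in $\rho$, every affine invariant method, deterministic or randomized, needs $\Omega(\rho^{1/2})$ evaluations. Methods that use the Euclidean norm are known to need only $O(\rho^{2/7})$. For a $\nu$-H\"older Hessian and $\rho=Mr_0^\nu/m$, our two bounds hold with the exponent $1/(1+\nu)$.
\end{abstract}

\maketitle

\section{Introduction}

A linear change of variables does not affect Newton's method. This is one of the main reasons for using it: the user does not have to find good coordinates first.

The classical complexity bounds do not share this property. Let $f$ be strongly convex on $\Rn$ with constant $m$, and let its Hessian be Lipschitz with constant $M$. The rate is quadratic in Newton's area, a ball around the minimizer $x^*$ with radius of order $m/M$. So the complexity is governed by the number $N_0$ of steps needed to reach this area.

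R.~Polyak \cite{P17} estimated $N_0$ for the damped Newton's method and for a damped version of the regularized Newton's method of \cite{P09}. His aim was a complexity theory beyond self-concordant functions. He concluded by pointing out that the constants in the bounds depend on the coordinates, although Newton's sequence does not.

The other known bounds are of two kinds. To state them, let $r_0$ be the radius of the initial sublevel set and put
$$\rho=\frac{Mr_0}{m},\qquad \Delta=\frac{M^2}{m^3}\,(f(x_0)-f(x^*)),\qquad\text{so that}\quad \rho\leq\sqrt{2\Delta}.$$
In this discussion we assume $\rho\geq1$.

Bounds of the first kind concern affine invariant methods and use only the self-concordance of $f$. The damped Newton's method of Nesterov and Nemirovski \cite{NN} gives $N_0=O(\Delta)$. The path-following scheme of Dvurechensky and Nesterov \cite{DvN} gives $O(\Delta^{1/2})$ up to a logarithmic factor. This is the best published invariant bound for the class that we know. The invariant methods of \cite{dGJ}, \cite{DN} and \cite{HKP} work under different assumptions: smoothness is measured by a given feasible set or by the local Hessian norms.

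Bounds of the second kind are much better, but the methods must be given the Euclidean norm in which $m$ and $M$ are measured. Cubic regularization \cite{NP}, \cite{N08} gives $O(\rho^{1/2})$, and therefore $O(\Delta^{1/4})$. Regularization by a power of the gradient norm has the same rate (see \cite{Mi}, \cite{DMN}). Acceleration reduces the bound to $O(\rho^{1/3})$ \cite{N08} and then to $O(\rho^{2/7})$ (see \cite{MS}, \cite{KG}, \cite{CHJ}), which is optimal \cite{ASS}. The recent accelerated schemes \cite{Ag}, \cite{Do} also work in a fixed norm.

The size of $\rho$ can be changed arbitrarily by rescaling the variables. It is therefore natural to ask what an invariant method can achieve, or what any method can achieve when the right coordinates are not known. We answer both questions for functions that satisfy the above conditions on all of $\Rn$. We count evaluations of $f$, $\nabla f$ and $\nabla^2f$.

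First, we introduce an affine invariant method without parameters for which
$$N_0=O(\rho^{1/2})=O(\Delta^{1/4})$$
(Theorem \ref{T:upper}). Here $\rho$ may be computed in any norm, not necessarily Euclidean. The method solves only linear systems, and it matches the bound for cubic regularization in the best coordinates without knowing them.

Second, we show that both exponents are optimal when the dimension is at least a polynomial in $\rho$. No affine invariant method, even a randomized one, can improve them (Corollary \ref{C:invariant}). So invariance costs exactly the gain of acceleration. The same is true for a $\nu$-H\"older Hessian, $0<\nu\leq1$. Both of our bounds then have the exponent $1/(1+\nu)$, which is that of the non-accelerated method of \cite{DMN}.

Third, for Lipschitz Hessians and high dimension we describe the whole transition between the two kinds of bounds. If the given norm is within a factor $\chi$ of the unknown Euclidean norm that defines $\rho$, then the complexity is of order
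$$\min\{\rho^{1/2},\ (\chi^3\rho)^{2/7}\}$$
(Corollary \ref{C:chi}). In the worst case it is optimal either to trust the given coordinates or to ignore them.

For the upper bound we regularize $f$ by its own Hessian at the current point $x$ and measure progress by $(\nabla f(x),x-x^*)$. The Hessian may greatly overstate the distance to $x^*$. Curvature cannot disappear quickly, however, so in that case this quantity is large and can be reduced cheaply. The regularized problems are solved by a version of the accelerated scheme of \cite{MS} and \cite{CHJ}.

For the lower bound we hide a chain of variables by a random rotation, as in \cite{WS} and \cite{CDHS}. The new element is the link of the chain. It makes the Hessian a multiple of the identity on the unexplored variables, and yet keeps the function strongly convex in a norm in which the solution is short.

\section{Newton's Method and the System of Coordinates}

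Let $0<\nu\leq1$ and let $\|\cdot\|$ be any norm in $\Rn$. We consider functions $f\in C^2(\Rn)$ such that, for some $m,M>0$ and all $x,y,h\in\Rn$,
\begin{equation}\label{E:m}
(\nabla^2f(x)h,h)\geq m\|h\|^2
\end{equation}
and
\begin{equation}\label{E:M}
|((\nabla^2f(x)-\nabla^2f(y))h,h)|\leq M\|x-y\|^\nu\|h\|^2 .
\end{equation}
Let $x^*$ be the minimizer and $f^*=f(x^*)$. For a starting point $x_0$ put
$$r_0=\max\{\|x-x^*\|:f(x)\leq f(x_0)\},\qquad \delta=\Big(\frac mM\Big)^{1/\nu},\qquad \rho=\frac{Mr_0^\nu}{m}.$$
We call the ball $\|x-x^*\|\leq\delta$ Newton's area. For $\nu=1$ the radius used in \cite{P17} is $2\delta/3$; the constant factor affects none of our results. By \eqref{E:m},
\begin{equation}\label{E:Delta}
\rho\leq(2\Delta)^{\nu/2},\qquad\text{where}\quad\Delta=\frac{f(x_0)-f^*}{m\delta^2}.
\end{equation}

\begin{example}
Let $g(t)=\frac12t^2+\frac16|t|^3$, $\tau>1$ and $f(x)=g(x_1)+g(\tau x_2)$. In the norm $(x_1^2+\tau^2x_2^2)^{1/2}$ the conditions hold with $\nu=m=M=1$. In the standard norm the best constants are $m=1$ and $M=\tau^3$.
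\end{example}

A \emph{call} at a point $y$ returns $f(y)$, $\nabla f(y)$ and $\nabla^2f(y)$. A \emph{method} chooses each point as a measurable function of the earlier answers and, possibly, of a random seed. Its output counts as one of these points.

A method is \emph{affine invariant} if, for every invertible affine map $A$, the points it produces for $f\circ A$ from $A^{-1}x_0$ are the images under $A^{-1}$ of those it produces for $f$ from $x_0$. For randomized methods the equality is in distribution.

The local norms, Newton's direction and Newton's decrement are
$$\|h\|_x=(\nabla^2f(x)h,h)^{1/2},\qquad \|g\|_x^*=(\nabla^2f(x)^{-1}g,g)^{1/2},$$
$$n(x)=-\nabla^2f(x)^{-1}\nabla f(x),\qquad \lambda(x)=\|\nabla f(x)\|_x^*=\|n(x)\|_x .$$
We write $|\cdot|$ for the standard Euclidean norm and for the spectral norm. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and may change from line to line.

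The method below does not use $\|\cdot\|$, and it does not change when $f$ is multiplied by a positive number. In its analysis we may therefore replace $\|\cdot\|$ by $\|\cdot\|/\delta$ and $f$ by $f/(m\delta^2)$. Thus, in Sections \ref{S:local}--\ref{S:inner} we assume
$$m=M=\delta=1,\qquad\rho=r_0^\nu .$$
Then $\|h\|\leq\|h\|_x$ for every $x$, and Taylor's formula gives
\begin{equation}\label{E:taylor}
\big|f(x+h)-f(x)-(\nabla f(x),h)-\tfrac12\|h\|_x^2\big|\leq\tfrac12\|h\|^{2+\nu}.
\end{equation}
Also, for any fixed $x$, condition \eqref{E:M} holds on all of $\Rn$ in the Euclidean norm $\|\cdot\|_x$. Hence for all $x,z,h$
\begin{equation}\label{E:grad}
\|\nabla f(z+h)-\nabla f(z)-\nabla^2f(z)h\|_x^*\leq\|h\|_x^{1+\nu}.
\end{equation}

\section{Local Convergence of Newton's Method}\label{S:local}

The following facts are standard for self-concordant functions (see \cite{NN}). We include the proof for our class. Put $\lambda_*=8^{-1/\nu}$.

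\begin{theorem}\label{T:local}
Let $\lambda=\lambda(x)$ and $e=f(x)-f^*$. Then:
\begin{enumerate}
\item[1.] $\lambda\leq2\max\{e,\sqrt e\}$;
\item[2.] if $\lambda\leq\lambda_*$, then $e\leq\lambda^2$ and $\lambda(x+n(x))\leq2\lambda^{1+\nu}\leq\lambda/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\lambda>0$.

1. Take $t=\min\{1,\lambda/2\}$ and $h=tn(x)/\lambda$ in \eqref{E:taylor}. We get $e\geq t\lambda-t^2\geq\min\{\lambda/2,\lambda^2/4\}$.

2. If $t=\|h\|_x\leq4\lambda$, then $t^\nu\leq\frac12$, and \eqref{E:taylor} gives
$$f(x+h)\geq f(x)-\lambda t+\tfrac14t^2\geq f(x)-\lambda^2.$$
For $t=4\lambda$ the middle term equals $f(x)$. By convexity, $f(x+h)\geq f(x)$ for all $t\geq4\lambda$. Hence $e\leq\lambda^2$.

Let $y=x+n(x)$. By \eqref{E:grad} we have $\|\nabla f(y)\|_x^*\leq\lambda^{1+\nu}$, and by \eqref{E:M} we have $\nabla^2f(y)\succeq(1-\lambda^\nu)\nabla^2f(x)$. So $\lambda(y)\leq2\lambda^{1+\nu}$.
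\end{proof}

Once $\lambda\leq\lambda_*$, the number $2^{1/\nu}\lambda$ is at most $\frac14$, and each Newton's step replaces it by at most its power $1+\nu$. So for $0<\eps\leq1$ we get $e\leq\eps^2/2$ after $C(1+\ln\ln(3/\eps))$ steps.

We have assumed no upper bound on the Hessian, so $f(x_0)-f^*$ is not bounded in terms of $r_0$. One Newton's step removes this difficulty.

\begin{lemma}\label{L:first}
If $r\geq r_0$, then $\min\{f(x_0),f(x_0+n(x_0))\}-f^*\leq2r^{2+\nu}$.
\end{lemma}

\begin{proof}
Suppose that $f(x_0)-f^*>2r^{2+\nu}$. Every ray from $x^*$ contains a point $x^*+h$ with $f(x^*+h)=f(x_0)$ and $\|h\|\leq r$. For this point \eqref{E:taylor} gives $\|h\|_{x^*}^2\geq3r^{2+\nu}\geq3r^\nu\|h\|^2$. By homogeneity and \eqref{E:M},
$$\|h\|_{x_0}^2\geq2r^\nu\|h\|^2\qquad\text{for all }h\in\Rn.$$
Let $d=x_0-x^*$ and $w=d+n(x_0)$. Then $\nabla^2f(x_0)w=Sd$, where
$$S=\int_0^1\big(\nabla^2f(x_0)-\nabla^2f(x^*+\tau d)\big)\,d\tau .$$
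We have $|(Sh,h)|\leq r^\nu\|h\|^2$, so by polarization $(Sd,w)\leq2r^\nu\|d\|\|w\|$. Therefore
$$2r^\nu\|w\|^2\leq\|w\|_{x_0}^2\leq2r^{1+\nu}\|w\|.$$
It follows that $\|w\|\leq r$, $\|w\|_{x_0}^2\leq2r^{2+\nu}$ and $\|w\|_{x^*}^2\leq3r^{2+\nu}$. Now \eqref{E:taylor} gives $f(x^*+w)-f^*\leq2r^{2+\nu}$.
\end{proof}

\section{Affine Invariant Regularization}

The regularized function of \cite{P09}, \cite{P17} is $f(y)+\frac12|\nabla f(x)|\,|y-x|^2$. We replace it by
\begin{equation}\label{E:F}
F(y)=F_{x,\mu}(y)=f(y)+\frac\mu2\|y-x\|_x^2,\qquad0<\mu\leq\frac12 .
\end{equation}
The number $\mu$ is dimensionless, and $F$ does not depend on the coordinates.

A point $y$ is called a \emph{regularized step} from $x$ with parameter $\mu$ if
\begin{equation}\label{E:step}
\|\nabla F(y)\|_x^*\leq\frac\mu2\|y-x\|_x .
\end{equation}
This is an inexact proximal step in a variable metric (see \cite{BGLS}). We measure its effect by
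$$G(x)=(\nabla f(x),x-x^*).$$

\begin{lemma}\label{L:G}
Let $d=x-x^*$. Then
\begin{equation}\label{E:G1}
\max\{\|d\|^2,\ f(x)-f^*\}\leq G(x)\leq2(f(x)-f^*)+2\|d\|^{2+\nu},
\end{equation}
and for every $0<t\leq1$
\begin{equation}\label{E:G2}
\|d\|_x^2\leq t^{-1}G(x)+t^\nu\|d\|^{2+\nu}.
\end{equation}
\end{lemma}

\begin{proof}
We have $G(x)=\int_0^1\|d\|_{x-\tau d}^2\,d\tau$. The left inequality in \eqref{E:G1} follows from \eqref{E:m} and convexity. By \eqref{E:M}, $G(x)\leq\|d\|_{x^*}^2+\|d\|^{2+\nu}$, and \eqref{E:taylor} at $x^*$ gives the right inequality.

The integrand is positive, and for $\tau\leq t$ it is at least $\|d\|_x^2-t^\nu\|d\|^{2+\nu}$. Integrating over $[0,t]$ we obtain \eqref{E:G2}.
\end{proof}

\begin{theorem}\label{T:step}
If $y$ is a regularized step from $x$ with parameter $\mu$, then $f(y)\leq f(x)$, and for every $0<t\leq1$
\begin{equation}\label{E:rec}
G(y)\leq2\mu\big(t^{-1}G(x)+t^\nu\|x-x^*\|^{2+\nu}\big).
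\end{equation}
\end{theorem}

\begin{proof}
Let $\ell=\|y-x\|_x$. Since $\nabla f(y)=\nabla F(y)-\mu\nabla^2f(x)(y-x)$, condition \eqref{E:step} gives
$$(\nabla f(y),y-x)\leq-\tfrac12\mu\ell^2,\qquad\|\nabla f(y)\|_x^*\leq\tfrac32\mu\ell .$$
The first inequality and convexity give $f(y)\leq f(x)$. Next,
$$G(y)=(\nabla f(y),y-x)+(\nabla f(y),x-x^*)\leq-\tfrac12\mu\ell^2+\tfrac32\mu\ell\|x-x^*\|_x .$$
The right side is at most $\frac98\mu\|x-x^*\|_x^2$. It remains to use \eqref{E:G2}.
\end{proof}

\section{Minimization of the Regularized Function}\label{S:inner}

We find a regularized step by an accelerated scheme in the norm $\|\cdot\|_x$. The test in item 2 below is due to Monteiro and Svaiter \cite{MS}, and the damping of the momentum by $\gamma$ is due to Carmon et al.\ \cite{CHJ}. We use a strongly convex form of their scheme with an additive rule for the momentum parameter $\kappa$. It needs neither restarts nor any constants of $f$.

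Fix $x$ and $\mu$, let $H=\nabla^2f(x)$, and let $F$ be given by \eqref{E:F}. Set $w:=x$, $v:=x$, $\kappa:=1$.

\begin{enumerate}
\item[1.] Set $z:=(\kappa w+v)/(\kappa+1)$.
\item[2.] For $i=0,1,\dots$ compute
$$\sigma=2^i\mu\kappa^2,\qquad s=-(\nabla^2F(z)+\sigma H)^{-1}\nabla F(z),\qquad y=z+s,$$
until $\|\nabla F(y)+\sigma Hs\|_x^*\leq\frac\sigma2\|s\|_x$.
\item[3.] If \eqref{E:step} holds, return $y$.
\item[4.] With $\gamma=2^{-i}$ and $a=\gamma/\kappa$, set
$$w:=\frac{(1-\gamma)w+(\gamma+a)y}{1+a},\qquad v:=\frac{v+a\,(y-\mu^{-1}H^{-1}\nabla F(y))}{1+a}.$$
\item[5.] If $i=0$, set $\kappa:=\max\{1,\kappa-1\}$; otherwise set $\kappa:=\kappa+i$. Go to 1.
\end{enumerate}

From now on $p=3+4/\nu$. In the Lipschitz case $p=7$.

\begin{theorem}\label{T:inner}
The scheme 1.--5. returns a regularized step after at most
$$C\Big(\big(G(x)\,\mu^{-1-2/\nu}\big)^{1/p}+\ln\frac1\mu\Big)$$
calls.
\end{theorem}

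\begin{proof}
Choose coordinates in which $H=I$, so that $\|\cdot\|_x=|\cdot|$. The function $F$ is $\mu$-strongly convex. Let $\hat y$ be its minimizer and $F^*=F(\hat y)$. If $\hat y=x$, the first iteration returns $x$, so assume $R=|\hat y-x|>0$. Put
$$E=F(w)-F^*+\frac\mu2|v-\hat y|^2,\qquad K=\big(E\mu^{-1-2/\nu}\big)^{1/p}.$$
The initial value of $E$ is at most $2(F(x)-F^*)\leq2G(x)$. Let $K_0$ be the initial value of $K$. A subscript $+$ marks the values after one iteration.

\emph{Decrease of $E$.} Let $g=\nabla F(y)$. The test in item 2 means that
\begin{equation}\label{E:MS}
(g,s)+\frac{|g|^2}{2\sigma}\leq-\frac38\sigma|s|^2 .
\end{equation}
We use convexity at $w_+$ and the inequalities
$$F(y)\leq F(w)+(g,y-w),\qquad F(y)-F^*\leq(g,y-\hat y)-\frac\mu2|y-\hat y|^2 .$$
They give
\begin{multline}\label{E:w}
(1+a)(F(w_+)-F^*)\leq F(w)-F^*+\gamma(g,y-w)\\
+a(g,y-\hat y)-\frac{a\mu}2|y-\hat y|^2 .
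\end{multline}
The point $v_+$ minimizes the quadratic function
$$\psi(u)=\frac\mu2|u-v|^2+a(g,u-y)+\frac{a\mu}2|u-y|^2 .$$
Dropping the last term and minimizing, we get $\psi(v_+)\geq a(g,v-y)-a^2|g|^2/(2\mu)$. Hence
\begin{equation}\label{E:v}
\frac{(1+a)\mu}2|v_+-\hat y|^2=\psi(\hat y)-\psi(v_+)\leq\psi(\hat y)+a(g,y-v)+\frac{a^2}{2\mu}|g|^2 .
\end{equation}
Add \eqref{E:w} and \eqref{E:v}. Since $\gamma(y-w)+a(y-v)=(\gamma+a)s$ and $a^2/\mu=\gamma/\sigma$, we obtain
$$(1+a)E_+\leq E+(\gamma+a)(g,s)+\frac\gamma{2\sigma}|g|^2 .$$
By \eqref{E:MS} we have $(g,s)\leq0$, and $\gamma\sigma=\mu\kappa^2$. Therefore
\begin{equation}\label{E:energy}
(1+a)E_+\leq E-\frac38\mu\kappa^2|s|^2 .
\end{equation}

By \eqref{E:grad}, the test in item 2 holds whenever $|s|^\nu\leq\sigma/2$. In particular, item 2 terminates. If $i\geq1$, the rejected vector $s'$ computed with $\sigma/2$ has $|s'|^\nu>\sigma/4$. Since $\nabla^2F(z)\succeq0$, we also have $|s|\geq|s'|/2$. Thus \eqref{E:energy} yields
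\begin{equation}\label{E:K}
K^p-K_+^p\geq\frac{K^p}{\kappa+1}\quad\text{if }i=0,\qquad K^p-K_+^p\geq c\,4^i\kappa^{p-1}\quad\text{if }i\geq1 .
\end{equation}

\emph{Iterations with $K\geq1$.} Let $l=\max\{1,i\}$. The iteration makes $i+2\leq3l$ calls, and $|\kappa_+-\kappa|\leq l$. We claim that, with a constant $c_1>0$,
\begin{equation}\label{E:alt}
\text{either}\quad|\kappa_+-K|=|\kappa-K|-l\quad\text{or}\quad K-K_+\geq c_1l .
\end{equation}
The first alternative holds if $i=0$ and $\kappa\geq K+1$. It also holds if $i\geq1$ and $\kappa+i\leq K$.

In the other cases we combine \eqref{E:K} with $K^p-K_+^p\leq pK^{p-1}(K-K_+)$. If $i=0$ and $\kappa<K+1$, then $K-K_+\geq1/(3p)$. If $i\geq1$ and $\kappa+i>K$, then $\kappa>K/(1+i)$, so $K-K_+\geq c\,4^i(1+i)^{1-p}\geq c_1i$. This proves \eqref{E:alt}.

Let $\Pi=(1+2/c_1)K+|\kappa-K|$. By the triangle inequality and \eqref{E:alt},
$$\Pi-\Pi_+\geq\frac2{c_1}(K-K_+)+|\kappa-K|-|\kappa_+-K|\geq l .$$
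So these iterations make at most $C(K_0+1)$ calls, and $\kappa\leq C(K_0+1)$ when they end.

\emph{Iterations with $K<1$.} By \eqref{E:K}, the sum of $i$ over these iterations is at most $C$. Hence at most $C(K_0+1)$ of them have $i\geq1$ or $\kappa\geq2$.

In each of the others $a=1$ and $\sigma=\mu$. Then $|g|\leq\frac32\mu|s|$, and \eqref{E:energy} gives $E_+\leq E/2$ and $|g|^2\leq6\mu E$. Since $|y-x|\geq R-|g|/\mu$, condition \eqref{E:step} holds if $|g|\leq\mu R/3$. This is the case once $E\leq\mu R^2/54$.

Finally, $E\leq2R^2$ whenever $K<1$. For $R>1$ this follows from $E<1$. For $R\leq1$ it holds from the start, because $\nabla^2F\preceq(2+\mu)I$ on the segment $[x,\hat y]$. So there are at most $2+\log_2(108/\mu)$ iterations of the last kind.
\end{proof}

\section{Invariant Regularized Newton's Method and its Complexity}

We can now describe the IRNM. Its only input is a starting point $x_0\in\Rn$.

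\begin{enumerate}
\item[1.] Let $x_1$ be the one of the points $x_0$ and $x_0+n(x_0)$ with the smaller value of $f$. Set $j:=1$.
\item[2.] Starting from $x_j$, make Newton's steps as long as each of them at least halves the decrement.
\item[3.] Return to $x_j$. By the scheme of Section \ref{S:inner}, find a regularized step $x_{j+1}$ from $x_j$ with parameter $\mu_j=2^{-j}$.
\item[4.] Set $j:=j+1$ and go to 2.
\end{enumerate}

At any moment the current approximation is the evaluated point with the smallest value of $f$.

The method uses only affine combinations of points, local norms, and linear systems whose matrices are combinations of Hessians. So it is affine invariant, and it does not change when $f$ is multiplied by a positive number. It solves a bounded number of linear systems per call.

\begin{theorem}\label{T:upper}
Let $f$ satisfy \eqref{E:m} and \eqref{E:M} on $\Rn$ for some norm and some $0<\nu\leq1$, and let $0<\eps\leq1$. After at most
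\begin{equation}\label{E:upper}
C\Big(1+\rho^{1/(1+\nu)}+\ln\ln\frac3\eps\Big)
\end{equation}
calls, the approximation $x$ found by the IRNM satisfies $f(x)-f^*\leq\frac m2(\eps\delta)^2$, and hence $\|x-x^*\|\leq\eps\delta$. The constant $C$ depends only on $\nu$.
\end{theorem}

\begin{proof}
Normalize so that $m=M=1$. Put $r=\max\{1,r_0\}$ and $N=r^{\nu/(1+\nu)}$. Item 2 does not affect the points $x_j$, so we first consider the infinite sequence generated without it. Let
$$G_j=G(x_j),\qquad r_j=\|x_j-x^*\|,\qquad K_j^p=G_j\mu_j^{-1-2/\nu}\qquad(j\geq1).$$
By Theorem \ref{T:step} the values $f(x_j)$ do not increase, so $r_j\leq r$. By Lemma \ref{L:first} and \eqref{E:G1} we have $G_1\leq6r^{2+\nu}$.

Let $b=3+2/\nu$ and $j_0=\lceil b\rceil+1$. For $j<j_0$ we take $t=1$ in \eqref{E:rec} and get $G_{j+1}\leq G_j+r^{2+\nu}$. For $j\geq j_0$ we take $t=2^{b+1}\mu_j\leq1$ and get
\begin{equation}\label{E:rec2}
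G_{j+1}\leq2^{-b}G_j+C'\mu_j^{1+\nu}r_j^{2+\nu},\qquad C'=2^{1+\nu(b+1)}.
\end{equation}
The ratios $A_j=G_j/(\mu_j^{1+\nu}r^{2+\nu})$ therefore satisfy $A_j\leq C$ for $j\leq j_0$, and $A_{j+1}\leq A_j/2+4C'$ for $j\geq j_0$. So they are bounded, and for all $j$
\begin{equation}\label{E:Kj}
K_j^p\leq C\,2^{j(2/\nu-\nu)}r^{2+\nu}.
\end{equation}

Let $J$ be the first $j\geq j_0$ with $C'\mu_j^{1+\nu}r^\nu\leq2^{-b}$. Since $r^\nu=N^{1+\nu}$, we have $2^J\leq CN$. Note that
$$r^{2+\nu}=N^{3+\nu+2/\nu}=N^{p-(2/\nu-\nu)},\qquad 2/\nu-\nu\geq1 .$$
Hence \eqref{E:Kj} gives $K_j^p\leq C\,2^{j-J}N^p$ for $j\leq J$.

For $j\geq J$ we use $r_j^{2+\nu}\leq r^\nu G_j$, which follows from \eqref{E:G1}. Then \eqref{E:rec2} gives $G_{j+1}\leq2^{1-b}G_j$, that is, $K_{j+1}^p\leq K_j^p/2$. Thus for all $j\geq1$
\begin{equation}\label{E:peak}
K_j^p\leq C\,2^{-|j-J|}N^p,\qquad\text{and so}\qquad\sum_{j\geq1}K_j\leq CN .
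\end{equation}

We have $f(x_j)-f^*\leq G_j\leq K_j^p$. By \eqref{E:peak} and Theorem \ref{T:local}, there is $J'\leq C\ln(2N)$ with $\lambda(x_{J'})\leq\lambda_*$. By Theorem \ref{T:inner}, computing $x_1,\dots,x_{J'}$ takes at most
$$C\sum_{j\leq J'}(K_j+j)\leq C\big(N+\ln^2(2N)\big)\leq CN$$
calls.

It remains to account for item 2. Each run of it starts with $\lambda(x_j)\leq CN^p$. So within $C\ln(2N)$ steps it either ends or reaches a point with $\lambda\leq\lambda_*$. The latter happens for some $j\leq J'$, and hence after at most $CN$ calls in total. By Theorem \ref{T:local} this run never ends, and $C(1+\ln\ln(3/\eps))$ further steps give $f(x)-f^*\leq\eps^2/2$.
\end{proof}

The IRNM does not use the norm, so \eqref{E:upper} holds for all admissible norms at once. By \eqref{E:Delta}, for $\nu=1$ the method reaches Newton's area after
$$N_0=O\Big(1+\Big(\frac{M^2}{m^3}(f(x_0)-f^*)\Big)^{1/4}\Big)$$
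calls. For comparison, the bound of \cite{P17} for the damped Newton's method on this class is $9L^2M^2m^{-5}(f(x_0)-f^*)$, where $L$ is an upper bound on the Hessian.

\section{The Worst-Case Function}\label{S:worst}

In this section and the next, $N=8^L$ with an integer $L\geq1$. We construct a chain in $\RR^N$. Each link depends on the difference $u$ and the sum $s$ of two neighboring variables.

Near the origin the link is $\frac12(u^2+s^2)$, which does not couple the two variables. As $|s|$ grows, the curvature in $s$ decreases and the curvature in $u$ increases, and their product stays bounded from below.

Let $\alpha$, $\beta$, $\omega$ be the even convex functions that vanish at zero and have the second derivatives
$$\alpha''(t)=\min\{1,(4|t|-1)_+\},\qquad\beta''(t)=\min\{\alpha''(t),(10-|t|)_+\},$$
$$\omega''(t)=\min\{1,(2-|t|)_+\}.$$
Put $\beta_0=\alpha$ and $\beta_i=\beta$ for $i\geq1$. The link is
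\begin{equation}\label{E:link}
\varphi(u,s)=\frac{u^2}2+\omega(s)+\sum_{i=0}^L\frac N{16^i}\big[\alpha(a_i)+\beta_i(b_i)+\beta_i(a_i+b_i)\big],
\end{equation}
where $a_i=2^iu$ and $b_i=8^is/N$. For $\xi=(u,s)$ write $[\xi]=|u|+N^{-1/3}|s|$.

\begin{lemma}\label{L:link}
For all $\xi=(u,s)$, $\xi'$ and $\dot\xi=(\dot u,\dot s)$ in $\RR^2$ the following hold.
\begin{enumerate}
\item[1.] If $|u|,|s|<1/(8N)$, then $\varphi(\xi)=\frac12(u^2+s^2)$.
\item[2.] There is $k=k(\xi)\in[1,N]$ such that
$$\tfrac13(k\dot u^2+k^{-1}\dot s^2)\leq(\nabla^2\varphi(\xi)\dot\xi,\dot\xi)\leq C(N\dot u^2+\dot s^2).$$
\item[3.] $|((\nabla^2\varphi(\xi)-\nabla^2\varphi(\xi'))\dot\xi,\dot\xi)|\leq25N\,[\xi-\xi']\,[\dot\xi]^2$.
\item[4.] $\varphi(\xi)\geq\frac N2(|u|-\frac12)_+^2$. If $|s|\leq2N$, then $\varphi(1,s)\leq C_0N$ with an absolute constant $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Here $|a_i|,|b_i|<\frac18$, so the sum in \eqref{E:link} vanishes, and $\omega(s)=s^2/2$.

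2. Let $k_i=N4^{-i}\in[N^{1/3},N]$, $\dot a_i=2^i\dot u$ and $\dot b_i=8^i\dot s/N$. Then
\begin{equation}\label{E:ki}
\frac N{16^i}(\dot a_i^2+\dot b_i^2)=k_i\dot u^2+k_i^{-1}\dot s^2 .
\end{equation}
The $i$-th term of \eqref{E:link} contributes at most three times this quantity. Summing two geometric series gives the upper bound.

If $|s|\leq1$, the first two terms of \eqref{E:link} give the lower bound with $k=1$. If $|s|\geq N$, take $i=0$. If $1<|s|<N$, take $i\in\{1,\dots,L\}$ with $1\leq|b_i|\leq8$. In both cases $\beta_i''(b_i)=1$. Moreover, $\alpha''(a_i)=1$ if $|a_i|\geq\frac12$, and $\beta_i''(a_i+b_i)=1$ if $|a_i|<\frac12$. Since $(\dot a_i+\dot b_i)^2+\dot b_i^2\geq\frac13(\dot a_i^2+\dot b_i^2)$, the lower bound with $k=k_i$ follows from \eqref{E:ki}.

3. The functions $\alpha''$ and $\beta''$ are $4$-Lipschitz. Each of the linear forms $a_i$, $b_i$, $a_i+b_i$ is bounded in absolute value by $2^i(|u|+|s|/k_i)\leq2^i[\xi]$. So the $i$-th term contributes at most $12N2^{-i}[\xi-\xi'][\dot\xi]^2$. The term $\omega$ contributes at most $|s-s'|\dot s^2\leq N[\xi-\xi'][\dot\xi]^2$.

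4. The first bound follows from $\varphi\geq N\alpha(u)$. For the second we use $\alpha(t)\leq t^2/2$, $\beta(t)\leq10|t|$ and $\omega(t)\leq2|t|$. They show that the $i$-th term is $O(N2^{-i})$ and that the first two terms are $O(N)$.
\end{proof}

Next we define the norm. For $h\in\RR^N$ we always put $h_{N+1}=0$.

For $0\leq k\leq3L$, let $P_k$ be the orthogonal projection that replaces $h$ by its averages over consecutive blocks of length $2^k$. Put $P_{3L+1}=0$ and $D_k=P_k-P_{k+1}$. The $D_k$ are mutually orthogonal projections with sum $I$. Let
\begin{equation}\label{E:B}
\|h\|_B^2=\sum_{j=1}^N(h_j-h_{j+1})^2+\sum_{k=0}^{3L}(2^kN)^{-1/2}|D_kh|^2 .
\end{equation}
This norm is Euclidean, and
\begin{equation}\label{E:Bdist}
N^{-1}|h|^2\leq\|h\|_B^2\leq5|h|^2 .
\end{equation}
Let $|h|_3$ be the $\ell_3$ norm, and put
$$V(h)=\sum_{j=1}^NV_j,\qquad V_j=|h_j^2-h_{j+1}^2|+(h_j-h_{j+1})^2 .$$
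The following lemma is a discrete embedding of Sobolev type.

\begin{lemma}\label{L:norm}
For all $h\in\RR^N$ we have $N^{-1/3}|h|_3\leq C\|h\|_B$ and $\|h\|_B^2\leq15V(h)$.
\end{lemma}

\begin{proof}
The vector $D_kh$ is constant on blocks of length $2^k$, so $|D_kh|_3\leq2^{-k/6}|D_kh|$. Hence
$$N^{-1/3}|h|_3\leq\sum_{k=0}^{3L}\Big(\frac{2^k}N\Big)^{1/12}(2^kN)^{-1/4}|D_kh|,$$
and the Cauchy--Schwarz inequality gives the first bound.

For real $a,b$ we have
$$\tfrac12(a-b)^2\leq\big|a|a|-b|b|\big|\leq|a^2-b^2|+(a-b)^2 .$$
Therefore $(h_j-h_l)^2\leq2\sum_{j\leq i<l}V_i$ for $1\leq j<l\leq N+1$. Applying this inside each block, we get $|h-P_kh|^2\leq2^{k+1}V(h)$ for $k\leq3L$. Taking $l=N+1$, we get the same bound for $k=3L+1$.

Thus $|D_kh|^2\leq|h-P_{k+1}h|^2\leq4\cdot2^kV(h)$, and
$$\|h\|_B^2\leq V(h)+4V(h)\sum_{k=0}^{3L}(2^k/N)^{1/2}\leq15V(h).$$
This is the second bound.
\end{proof}

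Let $A=(C_0+1)N$. The chain is
\begin{equation}\label{E:g}
g(z)=\sum_{j=1}^N\varphi(z_j-z_{j+1},\,z_j+z_{j+1})-Az_1,\qquad z\in\RR^N .
\end{equation}

\begin{theorem}\label{T:chain}
The function $g$ has the following properties.
\begin{enumerate}
\item[1.] $c\|h\|_B^2\leq(\nabla^2g(z)h,h)\leq CN\|h\|_B^2$ for all $z$ and $h$.
\item[2.] Condition \eqref{E:M} holds in the norm $\|\cdot\|_B$ with $M=CN$.
\item[3.] $g(0)=0$ and $-C_1N^2\leq\min g\leq-N^2$, where $C_1\geq1$ is an absolute constant.
\item[4.] If $|z_k|\leq1$ for some $k\leq N$, then $g(z)\geq-C_1Nk$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $h\in\RR^N$ put $\xi_j(h)=(h_j-h_{j+1},h_j+h_{j+1})$.

1. For $k\geq1$ we have $k\dot u^2+k^{-1}\dot s^2\geq\max\{\dot u^2,2|\dot u\dot s|\}$. For $\dot\xi=\xi_j(h)$ this maximum is at least $\frac23V_j$. By Lemma \ref{L:link}, $(\nabla^2g(z)h,h)\geq\frac29V(h)$, and Lemma \ref{L:norm} gives the lower bound. The upper bound follows from Lemma \ref{L:link} and \eqref{E:Bdist}.

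2. By Lemma \ref{L:norm},
$$\Big(\sum_j[\xi_j(h)]^3\Big)^{1/3}\leq\Big(\sum_j(h_j-h_{j+1})^2\Big)^{1/2}+2N^{-1/3}|h|_3\leq C\|h\|_B .$$
Part 3 of Lemma \ref{L:link} and H\"older's inequality now give
$$|((\nabla^2g(z)-\nabla^2g(z'))h,h)|\leq CN\|z-z'\|_B\|h\|_B^2 .$$
By part 1, the left side is also at most $CN\|h\|_B^2$. It remains to use $\min\{1,t\}\leq t^\nu$.

3 and 4. For $z_j=N+1-j$, part 4 of Lemma \ref{L:link} gives $g(z)\leq C_0N^2-AN=-N^2$. Define $C_1$ by $C_1N=A/2+A^2/(2N)$, so that $C_1N\geq A$. The same part of the lemma gives $\varphi(u,s)-Au\geq-C_1N$.

Since $\varphi\geq0$ and $z_1=z_k+\sum_{j<k}(z_j-z_{j+1})$, for every $k\leq N+1$ we have
$$g(z)\geq-C_1N(k-1)-Az_k .$$
This gives part 4. With $k=N+1$ it gives the lower bound in part 3.
\end{proof}

\section{Lower Complexity Bounds}

The next theorem applies to all methods, invariant or not. The method knows the constants of the class and the standard norm $|\cdot|$. It does not know the norm in which the constants are measured. The value $\chi=\infty$ is allowed.

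\begin{theorem}\label{T:lower}
For every $0<\nu\leq1$ there are $c,C>0$ with the following property. Let $\rho\geq C$, $1\leq\chi\leq\infty$, $n\geq\rho^C$ and
$$T\leq c\min\big\{\rho^{1/(1+\nu)},\ (\chi^{2+\nu}\rho)^{2/(4+3\nu)}\big\}.$$
Then there are $m,M,r>0$ with $Mr^\nu/m\leq\rho$ such that, for every deterministic or randomized method started at $x_0=0$, there exist $f\in C^2(\Rn)$ and a Euclidean norm $\|\cdot\|$ for which:
\begin{enumerate}
\item[1.] $\chi^{-1}|h|\leq\|h\|\leq|h|$ for all $h$;
\item[2.] conditions \eqref{E:m} and \eqref{E:M} hold, and $f(x_0)-f^*\leq mr^2/2$, so that $r_0\leq r$;
\item[3.] with probability at least $\frac12$, each of the first $T$ points $y$ chosen by the method lies outside Newton's area and has $f(y)-f^*\geq\frac12(f(x_0)-f^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=8^L$ be large; we choose it below. Let $U$ be an $n\times N$ matrix with orthonormal columns $q_1,\dots,q_N$, and let $x^\perp=x-UU^Tx$. Put
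$$f_U^0(x)=g(U^Tx)+2|x^\perp|^2,\qquad\|x\|_U^2=\|U^Tx\|_B^2+|x^\perp|^2 .$$
Inequalities \eqref{E:Bdist} and parts 1--3 of Theorem \ref{T:chain} remain true for $f_U^0$ and $\|\cdot\|_U$. We can write $f_U^0(x)=2|x|^2+R(U^Tx)$, where
\begin{equation}\label{E:R}
R(z)=-Az_1-z_1^2+\sum_{j=1}^N\big[\varphi(z_j-z_{j+1},z_j+z_{j+1})-z_j^2-z_{j+1}^2\big].
\end{equation}
By part 1 of Lemma \ref{L:link}, the $j$-th bracket vanishes when $|z_j|,|z_{j+1}|<1/(16N)$.

\emph{The function.} A call at a distant random point would reveal $U$, so we switch $R$ off far from the origin.

Fix a smooth function $\eta_0:\RR\to[0,1]$ that equals $1$ for $t\leq2$ and $0$ for $t\geq3$. Fix a smooth convex function $Q_0$ with $Q_0(t)=0$ for $t\leq1$ and $Q_0''(t)=4$ for $t\geq\frac32$. Let $\Gamma=N^{2/\nu}$ and
$$\eta(x)=\eta_0(|x|/\Gamma),\qquad Q(x)=\Gamma^2Q_0(|x|/\Gamma).$$
The function $Q$ is convex, and $\nabla^2Q(x)\succeq I$ for $|x|\geq2\Gamma$. Independently of $n$, the $k$-th derivative of $\eta$ is bounded by $C\Gamma^{-k}$ for $k\leq3$, and that of $Q$ by $C\Gamma^{2-k}$ for $k=2,3$. Define
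$$f_U(x)=2|x|^2+\eta(x)R(U^Tx)+C_2NQ(x).$$
Writing $R_U(x)=R(U^Tx)$, we have
$$\nabla^2f_U=\eta\nabla^2f_U^0+4(1-\eta)I+S+C_2N\nabla^2Q,$$
$$S=\nabla\eta\,\nabla R_U^T+\nabla R_U\,\nabla\eta^T+R_U\nabla^2\eta .$$
For $|x|\leq3\Gamma$ and $k=0,1,2$, the $k$-th derivative of $R_U$ is bounded by $CN\Gamma^{2-k}$. The matrix $S$ vanishes unless $2\Gamma\leq|x|\leq3\Gamma$. So $|S|\leq CN$, and $S$ is Lipschitz with constant $CN/\Gamma$.

We fix the constant $C_2$ so that $S+C_2N\nabla^2Q\succeq0$. Then $(\nabla^2f_U(x)h,h)\geq c\|h\|_U^2$ for all $x$ and $h$. Further,
$$\nabla^2f_U(x)-\nabla^2f_U(y)=\eta(x)\big(\nabla^2f_U^0(x)-\nabla^2f_U^0(y)\big)+Z,$$
where $|Z|\leq CN\min\{1,|x-y|/\Gamma\}\leq CN^{-1}|x-y|^\nu$. By \eqref{E:Bdist},
$$|(Zh,h)|\leq CN^{\nu/2}\|x-y\|_U^\nu\|h\|_U^2 .$$
Hence $f_U$ satisfies \eqref{E:M} in the norm $\|\cdot\|_U$ with the constant $CN$.

The set $\{f_U^0\leq0\}$ contains $0$ and has diameter at most $CN$ in $\|\cdot\|_U$. So for large $N$ it lies in the ball $|x|\leq CN^{3/2}<\Gamma$. The convex functions $f_U$ and $f_U^0$ coincide for $|x|\leq\Gamma$. Therefore they have the same set $\{f\leq0\}$, the same minimizer and the same minimum $f^*\in[-C_1N^2,-N^2]$.

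\emph{The norm.} Put
$$\|h\|^2=\chi^{-2}|h|^2+\tfrac15(1-\chi^{-2})\|h\|_U^2,\qquad\theta=\max\{1,N\chi^{-2}\}.$$
By \eqref{E:Bdist}, statement 1 holds, and $\frac15\|h\|_U^2\leq\|h\|^2\leq2\theta\|h\|_U^2$. So statement 2 holds with
$$m=c/\theta\leq1,\qquad M=CN\geq1,\qquad r=(2C_1N^2/m)^{1/2}.$$
These numbers do not depend on $U$, and
\begin{equation}\label{E:rho}
\frac{Mr^\nu}m\leq C_3N^{1+\nu}\theta^{1+\nu/2}=C_3\max\big\{N^{1+\nu},\ N^{2+3\nu/2}\chi^{-2-\nu}\big\}.
\end{equation}
Let $N$ be the largest power of $8$ for which the right side is at most $\rho$. With suitable constants in the statement of the theorem, $N$ is as large as we need, $T\leq N/(2C_1)$, and $n\geq N+5000N^4\Gamma^2$.

\emph{The run of the method.} Choose $U$ uniformly at random, independently of the seed of the method. Let $f_{U,k}$ be obtained from $f_U$ by deleting the brackets with $j\geq k$ from \eqref{E:R}. It depends only on $q_1,\dots,q_k$.

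Consider the modified run in which the $k$-th call, at the point $y_k$, is answered with $f_{U,k}$. Then $y_k$ is determined by the seed and $q_1,\dots,q_{k-1}$. Given these, each $q_j$ with $j\geq k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality,
$$\Pr\Big(|y_k|\leq3\Gamma\ \text{ and }\ |(q_j,y_k)|\geq\frac1{16N}\Big)\leq\frac{9\Gamma^2\cdot256N^2}{n-N}\leq\frac1{2N^2}.$$
Hence, with probability at least $\frac12$, for every $k\leq T$
\begin{equation}\label{E:event}
|y_k|>3\Gamma\qquad\text{or}\qquad|(q_j,y_k)|<\frac1{16N}\ \text{ for all }j\geq k .
\end{equation}
On this event $f_{U,k}=f_U$ near $y_k$ for every $k\leq T$. So the modified run is the true run on $f_U$. By averaging, there is a fixed $U$ for which the event has probability at least $\frac12$ over the seed. We take $f=f_U$.

Suppose that \eqref{E:event} holds. If $f(y_k)\leq0$, then $|y_k|<\Gamma$, so $|(q_k,y_k)|\leq1$. Part 4 of Theorem \ref{T:chain} gives $f(y_k)\geq-C_1Nk\geq-N^2/2$. Thus in all cases
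$$f(y_k)-f^*\geq|f^*|-\tfrac12N^2\geq\tfrac12|f^*|\geq\tfrac12N^2 ,$$
and $|f^*|=f(x_0)-f^*$.

Finally, $\delta\leq1$. So a point $x$ of Newton's area has $\|x-x^*\|_U^2\leq5$, and part 1 of Theorem \ref{T:chain} gives $f_U^0(x)-f^*\leq CN<N^2/2$. In particular $f_U^0(x)\leq0$, so $f(x)=f_U^0(x)$. Hence no $y_k$ with $k\leq T$ lies in Newton's area.
\end{proof}

\begin{corollary}\label{C:invariant}
Let $\rho\geq C$ and $n\geq\rho^C$. Consider the problems that satisfy \eqref{E:m} and \eqref{E:M} in the standard Euclidean norm, with $Mr_0^\nu/m\leq\rho$. The worst-case number of calls that the best affine invariant method needs to reach Newton's area, with probability greater than $\frac12$, lies between $c\rho^{1/(1+\nu)}$ and $C\rho^{1/(1+\nu)}$.

The same is true for the smaller class defined by $(2\Delta)^{\nu/2}\leq\rho$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{T:upper}. For the lower bound, apply Theorem \ref{T:lower} with $\chi=\infty$ and write $\|h\|=|Wh|$ with an invertible matrix $W$. The function $f\circ W^{-1}$ satisfies \eqref{E:m} and \eqref{E:M} in the standard norm, and $(2\Delta)^{\nu/2}\leq Mr^\nu/m\leq\rho$. By invariance, the run on this function is the image under $W$ of the run on $f$.
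\end{proof}

For the last result we use the following theorem of Kovalev and Gasnikov \cite{KG}. Let $f$ be convex with an $M$-Lipschitz Hessian in the standard norm. Suppose that $M$, a point $x$ and a bound $R\geq|x-x^*|$ are given. Then $O(1+(MR^3/\eps)^{2/7})$ calls suffice to find a point $y$ with $f(y)-f^*\leq\eps$.

\begin{corollary}\label{C:chi}
Let $\nu=1$, $\rho\geq C$, $n\geq\rho^C$ and $1\leq\chi<\infty$. Suppose that a method is given $\chi$ and numbers $m$, $M$, $r$ with $Mr/m\leq\rho$. Suppose that \eqref{E:m}, \eqref{E:M} and $r_0\leq r$ hold in an unknown Euclidean norm with $\chi^{-1}|h|\leq\|h\|\leq|h|$. Then the worst-case number of calls that the best method needs to reach Newton's area, with probability greater than $\frac12$, is within absolute constant factors of
$$\min\{\rho^{1/2},\ (\chi^3\rho)^{2/7}\}.$$
\end{corollary}

\begin{proof}
Theorem \ref{T:lower} gives the lower bound, and the IRNM attains the first term.

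In the standard norm, $f$ is strongly convex with constant $m'=m/\chi^2$, its Hessian is $M$-Lipschitz, and $|x_0-x^*|\leq\chi r$. With $\eps=m'R^2/8$, the cited theorem replaces a bound $R\geq\delta$ on the distance to $x^*$ by $R/2$, at a cost of $O((MR/m')^{2/7})$ calls.

We start from $R=\chi r$ and repeat until $R\leq\delta$. The costs form a geometric series with sum $O((\chi^3\rho)^{2/7})$, and the last point satisfies $\|x-x^*\|\leq|x-x^*|\leq\delta$.
\end{proof}

\section{Concluding Remarks}

For Lipschitz Hessians, the two terms in Corollary \ref{C:chi} are equal at $\chi=\rho^{1/4}$. So, in the worst case, a given system of coordinates helps only if its distortion is smaller than $\rho^{1/4}$. The IRNM does use acceleration, but all that it gains is spent on the difference between the Hessian norm and the unknown norm.

Strong convexity cannot simply be dropped. Consider the usual chain (see \cite{ASS})
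$$f(x)=\frac13\sum_{j=1}^N|u_j|^3-z_1,\qquad z=U^Tx,\qquad u_j=z_j-z_{j+1},$$
with $x_0=0$. Its minimum $-2N/3$ is attained at the point $x^*$ with $u=\mathbf1$ and $x^\perp=0$. Let $\bar u$ be the mean of the $u_j$, and put
$$\|x\|^2=|u-\bar u\mathbf1|^2+N^{2/3}\bar u^2+|x^\perp|^2 .$$
Since $|u|_3\leq\sqrt2\|x\|$, condition \eqref{E:M} holds with $\nu=1$ and $M=6$. Also $M\|x_0-x^*\|^3=9(f(x_0)-f^*)$.

Against a deterministic method in dimension $n\geq2N$, each column $q_k$ can be chosen orthogonal to the first $k$ points. The $k$-th point then has $f\geq-2(k-1)/3$, so halving the gap takes at least $N/2$ calls. Thus a deterministic method that does not know the norm has no dimension-free bound in terms of $M\|x_0-x^*\|^3/\eps$ for merely convex functions.

Two questions remain open. Our bounds use the radius $r_0$ of the sublevel set or the initial gap, and we do not know the optimal exponent in terms of $\|x_0-x^*\|$ alone. Our conditions are also global, while the last theorem of \cite{P17} assumes strong convexity only at $x^*$. We do not know what an affine invariant method can achieve under that assumption.

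\end{document}
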